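# On Worst-Case Trimming of Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of a naive Bayes classifier's behavior can always be preserved when features are removed. We show that if the features are split into any $m\ge2$ groups, then some single group, with a new threshold, agrees with the original classifier with probability at least $1-2^{-m/(m-1)}$. This constant is optimal for every $m$. In particular, half of the features always give 75% agreement, and a third give 64.6%. We also find the exact guarantee for deleting one feature, and nearly matching bounds for all other budgets. The main tool is a multiplicative strengthening of the Efron–Stein inequality for events of probability at least one half.

## 1 Introduction

A Bayesian classifier observes a set of features, computes the posterior probability of a class, and compares it with a threshold. When observations are expensive, one may want a cheaper classifier that makes the same decisions. Chen et al. [2015] and Choi et al. [2017] select features for this purpose while keeping the threshold fixed. Choi and Van den Broeck [2018] introduced *trimming*, which also changes the threshold. Their algorithm maximizes the *expected classification agreement* (ECA), the probability that the trimmed and original classifiers make the same decision.

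These methods find the best feature subset for a given classifier. They do not tell us whether a good subset must exist. Suppose that a clinic can afford only a third of its current tests. What agreement can it be promised before anyone looks at its model?

No useful promise is possible for general networks, or for a fixed threshold. For naive Bayes classifiers with an adjustable threshold, we find the exact answer at every budget of the form $1/m$:
$$1-2^{-m/(m-1)}.$$
This number does not depend on how many features there are or how many values they take. It covers the budgets of one half and one third used in the experiments of Choi and Van den Broeck.

The closest earlier results concern functions of independent inputs. A monotone function of $m$ uniform bits agrees with one bit, or a constant, with probability $1/2+\Omega(1/m)$ [Kearns et al., 1994]. The theorem of Kahn et al. [1988] improves the advantage by a logarithmic factor. For arbitrary product distributions, the Efron–Stein inequality gives an advantage of about $1/(4m)$. At the other extreme, resampling a small fraction $p$ of the inputs changes a weighted majority with probability $O(\sqrt p)$ [Peres, 2004; Blais et al., 2010]. Work on correlation distillation with erasures asks which function of uniform bits is *easiest* to predict from a random subset [O'Donnell and Wright, 2012; Kamath et al., 2026]. None of these results identifies the worst case for trimming. Moreover, naive Bayes features are dependent, because the class is unobserved.

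Our proof has three steps. First, we prove a sharp inequality on the probability that a large event survives the resampling of one coordinate. Second, we use it to determine exactly how well a monotone function of independent inputs can always be predicted from one input. To our knowledge, both results are new. Third, we show that the dependence created by the class can only help. We then turn to the remaining budgets, where a martingale argument gives another exact value and close bounds on the rest.

## 2 Guaranteed Classification Agreement

We follow the notation of Choi and Van den Broeck [2018]. A classifier $\alpha=(C,\mathbf F,T)$ has a class variable $C$ with values $c,\bar c$, a set $\mathbf F$ of finitely-valued features, and a threshold $T\in(0,1)$. Its decision is
$$D=[\Pr(c\mid\mathbf F)\ge T],$$
where $[\cdot]$ denotes an indicator. The classifier is *naive Bayes* if its features are independent given $C$. We assume that all model parameters are positive.

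### 2.1 Example and Motivation

Consider a factory that runs three checks on each part, using the model in Table 1.

| $\Pr(c)$ | $\Pr(F_i=+\mid c)$ | $\Pr(F_i=+\mid\bar c)$ | $T$ |
|---|---|---|---|
| 0.9 | 0.7 | 0.5 | 0.95 |

*Table 1: A naive Bayes classifier with three identically distributed checks.*

A part is certified only if it passes all three checks, which happens with probability 32%. If one check is removed, the posterior can no longer reach 0.95. Nothing is certified, and the agreement is 68%. Lowering the threshold to certify parts that pass both remaining checks raises the agreement to 86%.

With a single check, changing the threshold does not help. A part that passes it has only a 47% chance of passing the other two, so the best imitation rejects everything and agrees 68% of the time. We will see that this example is nearly as bad as possible. With three features, one can always reach 64.6% using one of them, and 75% using two.

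### 2.2 Formalization

A trimming uses a subset $\mathbf F'\subseteq\mathbf F$ and a threshold $T'\in[0,1]$. The *maximum achievable agreement* $\mathrm{MAA}(\mathbf F')$ is the largest ECA over all choices of $T'$. For naive Bayes classifiers, Propositions 2 and 3 of Choi and Van den Broeck [2018] show that the MAA is monotone in $\mathbf F'$ and that
$$\mathrm{MAA}(\mathbf F')=1-\mathbb E\min(\tau,1-\tau),\qquad \tau=\Pr(D=1\mid\mathbf F'). \tag{1}$$
Thus no rule based on $\mathbf F'$, even a randomized one, agrees with $D$ more often than the best threshold does.

**Definition 1.** For $1\le k<n$, the *guaranteed classification agreement* is
$$\mathrm{GCA}(k,n)=\inf_\alpha\ \max_{|\mathbf F'|\le k}\mathrm{MAA}_\alpha(\mathbf F'),$$
where $\alpha$ ranges over naive Bayes classifiers with $n$ features.

Some restriction on the network is necessary. If $C$ is a noisy parity of uniform bits and $T=1/2$, then every proper subset has agreement $1/2$.

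The freedom to change the threshold is also necessary. Take binary features with $\Pr(+\mid c)=2\varepsilon$ and $\Pr(+\mid\bar c)=\varepsilon$. Place $T$ strictly between the posteriors after $n$ and after $n-1$ negative observations. The full classifier decides negatively with probability at least $1-2n\varepsilon$. With the same threshold, every proper subset always decides positively, so its agreement is at most $2n\varepsilon$.

## 3 Keeping One Group of Features

We now state the main result.

**Proposition 1.** *Partition the features of a naive Bayes classifier into groups $\mathbf G_1,\dots,\mathbf G_m$, where $m\ge2$. Then*
$$\max_i\mathrm{MAA}(\mathbf G_i)\ge1-2^{-m/(m-1)}.$$

The partition is arbitrary, so the result also applies to unequal costs. If the features can be packed into $m$ groups that each fit the budget, then $m$ evaluations of the MAA find a trimming with this agreement.

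The next proposition supplies hard instances. Its three bounds come from conjunctions, majorities, and Gaussian sums, respectively. Let
$$\delta_m=2^{-m}\binom{m-1}{\lfloor(m-1)/2\rfloor}.$$

**Proposition 2.** *For $1\le k<n$:*

1. $\mathrm{GCA}(k,n)\le1-2^{-n/(n-k)}$;
2. $\mathrm{GCA}(n-1,n)\le1-\delta_n$;
3. $\mathrm{GCA}(k,n)\le1-\frac1\pi\arcsin\sqrt{1-k/n}$.

*The first two bounds hold even if we only allow binary features and $T=1/2$.*

Applying Proposition 1 to groups of equal size matches the first bound.

**Corollary 1.** *For all $k\ge1$ and $m\ge2$,*
$$\mathrm{GCA}(k,mk)=1-2^{-m/(m-1)}.$$

Hence searching all $\binom{mk}{k}$ subsets has the same worst-case guarantee as trying $m$ disjoint subsets fixed in advance.

## 4 A Resampling Inequality

This section presents the three steps behind Proposition 1. Their proofs are in the appendix.

**Definition 2.** Let $X$ be uniform on $[0,1]^d$, and obtain $X^{(j)}$ by redrawing its $j$th coordinate independently. The *survival probabilities* of an event $A$ of positive probability are
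$$z_j(A)=\Pr(X^{(j)}\in A\mid X\in A).$$

This includes events in any finite product space, by cutting each axis into intervals.

**Proposition 3.** *If $\Pr(A)\ge1/2$, then*
$$\prod_{j=1}^d z_j(A)\le\Pr(A).$$

Every box gives equality. The constant $1/2$ cannot be lowered: if $A\subset[0,1]^2$ is the complement of a square of side $q<1$, then
$$z_1z_2-\Pr(A)=\frac{q^2(2q^2-1)}{(1+q)^2},$$
which is positive whenever $\Pr(A)<1/2$.

For large events, Proposition 3 strengthens two classical inequalities [Boucheron et al., 2013]. The Efron–Stein inequality has the smaller quantity $1-\sum_j(1-z_j)$ on the left. For the second comparison, note that $z_j$ is the mean length of the fiber of $A$ in direction $j$ through a random point of $A$. Han's inequality gives the same bound with geometric means in place of these arithmetic means.

For symmetric sets in two dimensions, Proposition 3 is the continuous form of a bound of Katz [1971] and Ahlswede and Katona [1978] on adjacent edges in a graph. Their question extends to hypergraphs as the Kleitman–West problem [Harper, 1991]. Our application needs all dimensions and has no symmetry, since the groups may have unrelated distributions.

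**Proposition 4.** *Let $m\ge2$, let $U$ be uniform on $[0,1]^m$, and let $D:[0,1]^m\to\{0,1\}$ be nondecreasing. There are an index $i$ and a number $t\in[0,1]$ such that*
$$\Pr\big(D(U)\ne[U_i>t]\big)\le2^{-m/(m-1)}.$$

This is tight for the conjunction of the events $U_i>1-2^{-1/(m-1)}$. The optimal advantage over guessing is therefore asymptotic to $(\ln2)/(2m)$.

It remains to handle the unobserved class. We generate the groups sequentially from independent uniform variables, a device that Graham and Grimmett [2006] used to transfer influence inequalities to dependent measures. We then show that observing a group is at least as useful as thresholding the variable that generated it.

**Proposition 5.** *For a naive Bayes classifier with groups $\mathbf G_1,\dots,\mathbf G_m$, there is a nondecreasing function $D:[0,1]^m\to\{0,1\}$ such that, for all $i$ and $t\in[0,1]$,*
$$\mathrm{MAA}(\mathbf G_i)\ge\Pr\big(D(U)=[U_i>t]\big).$$

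Proposition 1 follows by applying Proposition 4 to this function.

## 5 Other Budgets

We next consider deleting one group, and keeping a number of features that need not divide $n$. In both cases the guarantee holds on average over a random choice.

**Proposition 6.** *Consider a naive Bayes classifier with $n$ features.*

1. *For any partition into $m\ge2$ groups,*
$$\frac1m\sum_i\mathrm{MAA}(\mathbf F\setminus\mathbf G_i)\ge1-\delta_m.$$
2. *If $1\le k\le n/2$ and $r=(n-2k)/(n-k)$, then the average MAA of the subsets of size $k$ is at least $(3-r)/4$.*

The comparison with a majority of $m$ blocks in the first part is due to Peres [2004], who treated uniform bits. The additional ingredient here is a martingale that accounts for the hidden class. Together with Proposition 2, these bounds cover every budget.

**Corollary 2.** *We have $\mathrm{GCA}(n-1,n)=1-\delta_n$. For $k\le n/2$,*
$$\frac{2^r}{4}\le1-\mathrm{GCA}(k,n)\le\frac{1+r}{4},$$
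*and these bounds differ by less than $0.022$. For $n/2<k<n$, with $p=1-k/n$,*
$$\frac{\arcsin\sqrt p}{\pi}\le1-\mathrm{GCA}(k,n)\le\delta_{\lfloor1/p\rfloor},$$
*and these bounds are within a factor of $3/2$.*

| Number of groups $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Keep one group | 0.750 | 0.646 | 0.603 | 0.580 | 0.537 |
| Delete one group | 0.750 | 0.750 | 0.813 | 0.813 | 0.877 |

*Table 2: Worst-case agreement over all naive Bayes classifiers and partitions, rounded to three decimals.*

Table 2 lists the exact guarantees for groups. Conjunctions are worst for the first row, and majorities are worst for the second.

## 6 Conclusion

We determined the agreement that trimming can always achieve for a naive Bayes classifier when $k$ divides $n$ and when $k=n-1$. These guarantees rely on adjusting the threshold, since without it the agreement can be arbitrarily close to zero. For other budgets, we proved close bounds but not exact values. We conjecture that $\mathrm{GCA}(k,n)=1-2^{-n/(n-k)}$ for every $k\le n/2$.

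## A Proof of Proposition 2

Let $\mu$ be a distribution with finite support on the real line, and consider the rule $D=[\sum_iF_i\ge\theta]$. On the support of $\mu$, set
$$\Pr(f_i\mid\bar c)=\mu(f_i),\qquad\Pr(f_i\mid c)=\mu(f_i)e^{\varepsilon f_i}/\kappa,$$
where $\varepsilon>0$ and $\kappa$ normalizes. With prior log-odds $n\log\kappa-\varepsilon\theta$ and $T=1/2$, this naive Bayes classifier computes $D$. As $\varepsilon\to0$, its feature distribution converges to $\mu^n$. By Equation 1, each MAA converges to the best agreement under $\mu^n$. It therefore suffices to give examples with independent features.

For the first bound, let $D$ be the conjunction of $n$ bits, each equal to one with probability $2^{-1/(n-k)}$. Given any $k$ bits, the probability that $D=1$ is $0$ or $1/2$. Always predicting zero is optimal, and its error is $2^{-n/(n-k)}$.

For the second bound, take uniform bits and $D=[\sum_iF_i\ge\lceil n/2\rceil]$. A missing bit determines $D$ exactly when the other bits sum to $\lfloor(n-1)/2\rfloor$. This has probability $2\delta_n$, and any prediction then fails half the time.

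For the third bound, take standard Gaussians and $\theta=0$. The best prediction from $k$ of them is the sign of their sum. By Sheppard's formula, its error is $\frac1\pi\arccos\sqrt{k/n}=\frac1\pi\arcsin\sqrt{1-k/n}$. Rounding to a sufficiently wide and fine finite grid changes $D$ with arbitrarily small probability, and gives the predictor no additional information. ∎

## B Proof of Proposition 3

Let $E_j$ denote averaging over coordinate $j$. These operators are commuting orthogonal projections on $L^2$. Define
$$Z_j(A)=\|E_j1_A\|^2=\Pr(A)z_j(A),\qquad I_j(A)=\Pr(A)-Z_j(A)=\|1_A-E_j1_A\|^2.$$
Note that $I_j(A)=I_j(A^c)$. These quantities are continuous under approximation in measure. We may therefore restrict attention to finite unions of boxes, or equivalently to events in finite product spaces.

We use induction on $d$. For $d=1$ there is equality. Let $d\ge2$, and assume the proposition in dimension $d-1$.

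**Claim 1.** *An event $P$ of probability $\Delta>0$ in dimension $d-1$ satisfies $\prod_lz_l(P)\le\max(\Delta,1/2)$.*

*Proof.* Only the case $\Delta<1/2$ needs an argument. Put $\kappa=(1-\Delta)/\Delta>1$. Since $I_l(P)=I_l(P^c)$, Bernoulli's inequality gives
$$z_l(P)=1-\kappa\big(1-z_l(P^c)\big)\le z_l(P^c)^\kappa.$$
By induction, the product is at most $(1-\Delta)^\kappa=(1+1/\kappa)^{-\kappa}\le1/2$. ∎

Suppose that $A$ is a counterexample in dimension $d$, so that
$$\prod_jz_j>b:=\Pr(A)\ge1/2. \tag{2}$$
Quantities written without an argument refer to $A$.

**Choosing an extremal counterexample.** We first apply a standard compression [Bourgain et al., 1992]. Replace every fiber in direction $j$ by the initial interval of the same length. This preserves $b$ and $Z_j$. For $l\ne j$, the quantity $Z_l$ is an average of the lengths of intersections of two such fibers, so it cannot decrease. Nested fibers remain nested. After compressing in each direction, $A$ is thus a down-set, meaning that it is closed under decreasing any coordinate. It is still a union of cells of a finite grid.

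Keep this collection of cells fixed, and vary the lengths of the grid intervals subject to $\Pr(A)=b$. By compactness, we can choose lengths that maximize $\prod_jZ_j$. Equation 2 still holds. Delete all intervals of length zero.

The *sections* of $A$ along coordinate $j$ are the $(d-1)$-dimensional sets obtained by fixing $x_j$. They are nested down-sets, and distinct sections have distinct volumes. The *weight* of a section is the total length of the intervals on which it occurs.

**Claim 2.** *Every coordinate has at least three distinct sections.*

*Proof.* For $l\ne j$, let $Z_{jl}=\|E_jE_l1_A\|^2$. Regarding the pair $(j,l)$ as a single coordinate, the induction hypothesis gives
$$\frac{Z_{jl}}b\prod_{i\ne j,l}z_i\le b.$$
Comparing with Equation 2 yields
$$Z_{jl}<bz_jz_l. \tag{3}$$
If $j$ had only one section, then $z_j=1$ and $Z_{jl}=bz_l$, contradicting Equation 3.

Suppose that $j$ has exactly two sections $A_0\supset A_1$, with weights $q$ and $p=1-q$. Let $P=A_0\setminus A_1$ have volume $\Delta$. Then
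$$1_A-E_j1_A=([x_j\le q]-q)\,1_P.$$
Consequently $b(1-z_j)=pq\Delta$ and $Z_l-Z_{jl}=pqZ_l(P)$. Equation 3 now gives
$$z_l(P)=\frac{Z_l-Z_{jl}}{b(1-z_j)}>z_l\qquad(l\ne j).$$
By Claim 1 and Equation 2,
$$\max(\Delta,1/2)>\prod_{l\ne j}z_l>b/z_j\ge1/2.$$
Hence $\Delta z_j>b$. Substituting $z_j=1-pq\Delta/b$ turns this into
$$(b-q\Delta)(b-p\Delta)<0.$$
But $A$ contains a copy of $P$ of thickness $q$, and its complement contains one of thickness $p$. Thus $q\Delta\le b$ and $p\Delta\le1-b\le b$, a contradiction. ∎

**Perturbing three sections.** Choose $j$ with the smallest $z_j$. From now on, $l$ ranges over the other coordinates. Put
$$s_l=\frac1{z_l}-1=\frac{I_l}{Z_l},\qquad S=\sum_ls_l,\qquad s_*=\max_ls_l.$$
The choice of $j$ and Equation 2 give
$$(1+s_*)(1+S)\le\frac1{z_j}\prod_l\frac1{z_l}<2. \tag{4}$$
Since $s_*\le S$, it follows that $s_*<1/2$ and $S<1$.

Take three consecutive sections $A_0\supset A_1\supset A_2$ along $j$, and let $u>0$ be the weight of $A_1$. Let $P_1=A_0\setminus A_1$ and $P_2=A_1\setminus A_2$ have volumes $\Delta_1,\Delta_2>0$. Define
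$$N=\frac1{\Delta_1}+\frac1{\Delta_2},\qquad H=\frac{1_{P_1}}{\Delta_1}-\frac{1_{P_2}}{\Delta_2}.$$
Then $\int H=0$ and $\|H\|^2=N$. The function $E_j1_A$ is constant on each of $P_1$ and $P_2$, and is larger by $u$ on $P_2$. Thus $\langle E_j1_A,H\rangle=-u$.

Add $t/\Delta_1$, $-tN$, and $t/\Delta_2$ to the three weights. This adds $tH$ to $E_j1_A$, so it preserves $b$ and is feasible for small $t$ of either sign. It changes $Z_j$ to $Z_j-2ut+Nt^2$.

Every down-set $Q$ satisfies $Z_l(Q)=\int_Q2x_l$. The perturbation therefore changes $Z_l$ to $Z_l+ta_l$, where
$$a_l=\int(2x_l-1)H=NI_l(A_1)-\frac{I_l(A_0)}{\Delta_1}-\frac{I_l(A_2)}{\Delta_2}.$$
These coefficients satisfy
$$a_l\le\frac{NI_l}{u},\qquad\sum_la_l^2\le\frac N3. \tag{5}$$
The first bound holds because $I_l$ is the weighted average of its nonnegative values on the sections. The second is Bessel's inequality for the orthonormal functions $\sqrt3(2x_l-1)$.

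Now set
$$Y=\frac{2u^2}{NZ_j}>0,\qquad y_l=\frac{ua_l}{NZ_l}\le s_l.$$
With $t=uv/N$, the objective is multiplied by
$$(1-Yv+Yv^2/2)\prod_l(1+y_lv).$$
This has a local maximum at $v=0$. The first two derivatives of its logarithm give
$$\sum_ly_l=Y,\qquad Y(1-Y)\le\sum_ly_l^2. \tag{6}$$

We show that these conditions are impossible. Let $Z_*=\min_lZ_l=b/(1+s_*)$, so that $Z_j\le Z_*$. By Equation 5,
$$\sum_ly_l^2\le\frac{u^2}{3NZ_*^2}=\frac{YZ_j}{6Z_*^2}\le\frac{Y(1+s_*)}{6b}<\frac Y2.$$
Equation 6 therefore implies $1/2<Y\le S<1$.

Next, the positive $y_l$ contribute at most $s_*S$ to $\sum_ly_l^2$. Each negative $y_l$ has absolute value at most $s_l-y_l$, and the nonnegative numbers $s_l-y_l$ sum to $S-Y$. Hence
$$\sum_ly_l^2\le s_*S+(S-Y)^2.$$
Equation 4 gives $1-S>s_*(1+S)\ge2s_*S$, so $s_*S<Y(1-S)$. Also $0\le S-Y<Y$, so $(S-Y)^2\le Y(S-Y)$. Adding these bounds gives $\sum_ly_l^2<Y(1-Y)$, contradicting Equation 6. ∎

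## C Proof of Proposition 4

Fix $i$, and let $A_u\subseteq[0,1]^{m-1}$ be the section of $\{D=1\}$ at $U_i=u$. These sets increase with $u$. Let $t_i=\sup\{u:\Pr(A_u)\le1/2\}$, with $t_i=0$ if there is no such $u$. Since Lebesgue measure has no atoms, there is a set $B_i$ of probability exactly $1/2$ with
$$\bigcup_{u<t_i}A_u\subseteq B_i\subseteq\bigcap_{u>t_i}A_u.$$
Here an empty intersection is the whole cube. View $B_i$ as an event that does not depend on $U_i$, and set $\sigma_i=2\cdot1_{B_i}-1$ and $h_i=[U_i>t_i]$.

Outside a null set, $D>h_i$ implies $\sigma_i=1$, and $D<h_i$ implies $\sigma_i=-1$. Moreover, $\sigma_i$ has mean zero and is independent of $h_i$. Thus
$$e_i:=\Pr(D\ne h_i)=\mathbb E[(D-h_i)\sigma_i]=\mathbb E[D\sigma_i].$$
Let $e=\min_ie_i$. For $i\ne j$,
$$2e\le\mathbb E[D(\sigma_i+\sigma_j)]\le2\Pr(B_i\cap B_j).$$
Given the coordinates other than $i$ and $j$, the event $B_i$ depends only on $U_j$, and $B_j$ depends only on $U_i$. By Cauchy–Schwarz,
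$$\Pr(B_i\cap B_j)=\langle E_j1_{B_i},E_i1_{B_j}\rangle\le\tfrac12\sqrt{z_j(B_i)z_i(B_j)}.$$
Hence $(2e)^2\le z_j(B_i)z_i(B_j)$. Multiplying over unordered pairs and applying Proposition 3 to each $B_i$ gives
$$(2e)^{m(m-1)}\le\prod_i\prod_{j\ne i}z_j(B_i)\le2^{-m}.$$
Therefore $e\le2^{-m/(m-1)}$. ∎

## D Proof of Proposition 5

Define the log-likelihood ratios and successive log-odds
$$W_i=\log\frac{\Pr(\mathbf G_i\mid c)}{\Pr(\mathbf G_i\mid\bar c)},\qquad L_0=\log\frac{\Pr(c)}{\Pr(\bar c)},\qquad L_i=L_{i-1}+W_i.$$
Then $D=[L_m\ge\lambda]$, where $\lambda=\log(T/(1-T))$.

Since $\Pr(W_i=w\mid c)=e^w\Pr(W_i=w\mid\bar c)$, the variable $W_i$ is stochastically larger under $c$. Given the earlier groups, with $L_{i-1}=s$, its distribution $\nu_{i,s}$ is a mixture of the two class distributions with weight $e^s/(1+e^s)$ on $c$. The quantile function $Q_i(s,u)$ of $\nu_{i,s}$ is therefore nondecreasing in both arguments.

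The recursion
$$W_i=Q_i(L_{i-1},U_i),\qquad L_i=L_{i-1}+W_i$$
generates the correct joint distribution and makes $D$ a nondecreasing function of $U$. For real $s$, let $\varphi_i(s)$ be the probability that the recursion started from $L_i=s$ ends with $D=1$. This function is also nondecreasing.

Fix $i$ and $t$. Call a function on the support of $W_i$ a *soft threshold* if it equals zero below some cutoff, one above it, and any value in $[0,1]$ at the cutoff. Any two soft thresholds are pointwise comparable.

Choose a soft threshold $h$, with cutoff $w_*$, such that $\mathbb Eh(W_i)=1-t$. For each possible value $s$ of $L_{i-1}$, the function
$$g_s(w)=\Pr(U_i>t\mid L_{i-1}=s,W_i=w)$$
is a soft threshold with mean $1-t$ under $\nu_{i,s}$. The mean of $h$ under $\nu_{i,s}$ is nondecreasing in $s$. Choose $s_*$ so that this mean exceeds $1-t$ only for $s\ge s_*$, and falls below it only for $s\le s_*$.

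If $h(w)>g_s(w)$, then $h\ge g_s$ everywhere and $h$ has the larger mean under $\nu_{i,s}$. Thus $s\ge s_*$. Also $w\ge w_*$, because $h(w)>0$. Similarly, $h(w)<g_s(w)$ implies $s\le s_*$ and $w\le w_*$. In all cases,
$$\big(\varphi_i(s+w)-\varphi_i(s_*+w_*)\big)\big(h(w)-g_s(w)\big)\ge0.$$
Average over $(s,w)=(L_{i-1},W_i)$. The second factor has mean zero, so
$$\mathbb E[D\,h(W_i)]\ge\mathbb E\big[D\cdot[U_i>t]\big].$$
Consider the rule that predicts one with probability $h(W_i)$. It predicts one as often as $[U_i>t]$ does, and does so together with $D=1$ at least as often. Its agreement with $D$ is therefore at least as large. This rule uses only $\mathbf G_i$, so Equation 1 completes the proof. ∎

## E Proof of Proposition 6

We keep the notation of Appendix D. For $K\subseteq\{1,\dots,m\}$, let $\mathbf G_K=\bigcup_{i\in K}\mathbf G_i$ and $\tau_K=\Pr(D=1\mid\mathbf G_K)$. All martingales below are with respect to revealing $\mathbf G_1,\dots,\mathbf G_m$ in this order.

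**Claim 3.** *For every $K$ and $\beta\in[0,1]$, there is a $[0,1]$-valued martingale $\beta=\beta_0,\dots,\beta_m$ such that $\beta_i=\beta_{i-1}$ for $i\in K$ and*
$$\mathbb E[D\beta_m]\ge\mathbb E\min(\beta,\tau_K).$$

*Proof.* We use induction on $m$. If $m=0$, then $D$ is constant and $D\beta=\min(\beta,D)$. Otherwise, conditioning on $\mathbf G_1$ leaves a naive Bayes classifier with a new prior and $m-1$ groups.

**Case 1:** $1\in K$. Set $\beta_1=\beta$, apply the induction hypothesis for each value of $\mathbf G_1$, and average.

**Case 2:** $1\notin K$. Put $V=\sum_{i\in K}W_i$. Appendix D, with the groups reordered, shows that
$$\Pr(D=1\mid\mathbf G_1,\mathbf G_K)=\varphi(W_1+V)$$
for a nondecreasing function $\varphi$. As $v$ ranges over the values of $V$, the functions $w\mapsto\varphi(w+v)$ form a pointwise increasing chain. Add the constant functions $0$ and $1$ at its ends. Some convex combination $\gamma$ of two consecutive members satisfies $\mathbb E\gamma(W_1)=\beta$.

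The function $\gamma$ is nondecreasing. There is also a nondecreasing $\{0,1\}$-valued function $h$ such that $\varphi(\cdot+v)\ge\gamma$ when $h(v)=1$, and $\varphi(\cdot+v)\le\gamma$ when $h(v)=0$. The variables $h(V)$ and $\gamma(W_1)$ are independent given $C$, and each has at least as large a mean under $c$ as under $\bar c$. Their covariance is therefore nonnegative.

Set $\beta_1=\gamma(W_1)$ and continue by induction. Then
$$\begin{aligned}
\mathbb E[D\beta_m]&\ge\mathbb E\min\big(\gamma(W_1),\varphi(W_1+V)\big)\\
&=\mathbb E[h(V)\gamma(W_1)]+\mathbb E[(1-h(V))\tau_K]\\
&\ge\mathbb E[h(V)\beta+(1-h(V))\tau_K]\\
&\ge\mathbb E\min(\beta,\tau_K).
\end{aligned}$$
This proves the claim. ∎

Take $\beta=1/2$ and put $\sigma_K=2\beta_m-1$. By Equation 1,
$$1-\mathrm{MAA}(\mathbf G_K)=\mathbb E\big[2\min(1/2,\tau_K)-\tau_K\big]\le\mathbb E[D\sigma_K]. \tag{7}$$
Here $|\sigma_K|\le1$ and $\sigma_K=\sum_{i\notin K}\xi_{K,i}$, where $\xi_{K,i}$ is a martingale difference at step $i$.

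**Part 1.** Let $\xi_i=\sigma_K$ for $K=\{1,\dots,m\}\setminus\{i\}$. Then $\xi_1,\dots,\xi_m$ are martingale differences in $[-1,1]$. Equation 7 gives
$$\sum_i\big(1-\mathrm{MAA}(\mathbf F\setminus\mathbf G_i)\big)\le\mathbb E\Big(\sum_i\xi_i\Big)_+.$$
Among mean-zero variables in $[-1,1]$, a fair sign maximizes the expectation of every convex function. We may thus replace $\xi_m,\dots,\xi_1$, in that order, by independent fair signs $\eta_i$ without decreasing the right side. Finally,
$$\mathbb E\Big(\sum_i\eta_i\Big)_+=\sum_i\mathbb E\Big[\eta_i\cdot\Big[\sum_j\eta_j\ge0\Big]\Big]=m\delta_m,$$
because each sign is decisive with probability $2\delta_m$.

**Part 2.** Let every feature be its own group. For $x,y\in[-1,1]$, we have $(x+y)_+\le(1+x)(1+y)/2$. The variables $\sigma_K$ have mean zero, so Equation 7 yields
$$2-\mathrm{MAA}(\mathbf G_K)-\mathrm{MAA}(\mathbf G_{K'})\le\tfrac12\big(1+\mathbb E[\sigma_K\sigma_{K'}]\big). \tag{8}$$
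Martingale differences at different steps are orthogonal. Therefore $\sum_{i\notin K}\mathbb E\xi_{K,i}^2\le1$ and
$$\mathbb E[\sigma_K\sigma_{K'}]\le\frac12\sum_{i\notin K\cup K'}\big(\mathbb E\xi_{K,i}^2+\mathbb E\xi_{K',i}^2\big).$$
Choose $(K,K')$ uniformly among pairs of disjoint $k$-sets. Given either set, an index outside it also avoids the other with probability $r$. The last expression thus has average at most $r$. Averaging Equation 8 bounds the mean disagreement by $(1+r)/4$. ∎

## F Proof of Corollary 2

The value at $k=n-1$ follows from Propositions 2 and 6 with singleton groups.

For $k\le n/2$, the bounds follow from the same propositions and the identity $n/(n-k)=2-r$. Their difference is $(1+r-2^r)/4$. It is largest when $2^r=1/\ln2$, where it is less than $0.022$.

For $k>n/2$, let $m=\lfloor1/p\rfloor\ge2$ and partition the features into $m$ groups of size at least $n-k$. Deleting any group meets the budget, so Proposition 6 gives the upper bound on disagreement. Proposition 2 gives the lower bound.

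To compare them, put $t=\lfloor m/2\rfloor$. Then $p>1/(2t+2)$ and
$$\delta_m=2^{-2t-1}\binom{2t}{t}\le\frac1{2\sqrt{\pi t}}.$$
For $t=1$, the ratio is at most $(1/4)/(1/6)=3/2$. Using $\arcsin x\ge x$, it is at most $3\pi\sqrt6/16<3/2$ for $t=2$, and at most $\sqrt{\pi(t+1)/(2t)}<3/2$ for $t\ge3$. ∎
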